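# The Width Needed for Parallel Reasoning over Arbitrarily Ordered Facts in Low-Precision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the information propagation rules of Tian, Chen, Wang and Xu, $L$ layers perform $2^{L-1}-1$ reasoning steps whatever the order of the facts. The Transformer that realizes these rules has width exponential in $L$. We prove that exponential width is necessary, and determine how much of it each extra layer saves. For $k=2^\ell-1$ steps on $s$ facts with $\ell+R$ layers, $1\le R\le \ell-6$, the required width is $k^{1/R}\log s$, up to a factor of the precision times a polynomial in $\ell$. The model is causal softmax attention with arbitrary position-wise maps. The lower bound assumes precision well below $\log s$ bits and answers that do not depend on the direction of rounding. Its prompts contain irrelevant facts and have length at least quasi-polynomial in $k$. It uses no complexity conjecture.

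## 1 Introduction

A Transformer can follow a chain of facts in fewer layers than the chain has steps, because different tokens compose different parts of the chain at the same time. Tian et al. (2025) describe this by rules under which a token collects everything held by the earlier tokens that it matches. They show that $L$ layers reach between $2^{L-1}-1$ and $(3^{L-1}-1)/2$ steps. The first figure holds for every order of the facts.

The rules give tokens unlimited storage, and the accompanying construction reserves more than $3^L$ coordinates for each word. From their experiments, the authors guess that parallel reasoning needs a much larger hidden dimension than serial reasoning. There is reason to doubt this. When every step points backwards in the prompt, Sanford et al. (2024) perform the same $2^{L-1}-1$ steps in $L$ layers while storing only a constant number of symbols per token.

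We show that the guess is right for arbitrary orders, for low-precision Transformers that tolerate rounding and for long prompts with irrelevant facts. To guarantee $2^{L-1}-1$ steps, tokens must store $\Omega(2^L)$ symbols. One extra layer reduces the requirement to about its square root, two to about its cube root, and so on. A construction matches each of these exponents.

## 2 Transformer Architecture

Logarithms are binary, and $[m]=\{1,\dots,m\}$. Put $\mathbb F_p=2^{-p}\mathbb Z\cap[-2^p,2^p]$. A Transformer of *width* $d$ and *precision* $p$ keeps a state in $\mathbb F_p^d$ at each position. The initial state is any function of the token and its position.

Each layer has heads whose dimensions $d_h$ sum to at most $d$. In a head, the query, key and value $Q_i,K_i,U_i\in\mathbb F_p^{d_h}$ are arbitrary functions of the state at position $i$. The head outputs

$$
\frac{\sum_{j\le i}e^{\langle Q_i,K_j\rangle}U_j}{\sum_{j\le i}e^{\langle Q_i,K_j\rangle}}.
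$$

Each coordinate is rounded up or down, to an element of $\mathbb F_p$ at distance less than $2^{-p}$. The new state is an arbitrary function of the old state and the rounded outputs. This covers residual connections, normalization and feedforward networks of any size. The answer is a function of the final state at the last position.

The Transformer is *correct* on a prompt if its answer is right for every choice of rounding directions. Its *accuracy* on a distribution is the probability that it is correct.

## 3 Informal Theorems

Parallel reasoning has two jobs. It must cross a long stretch of the chain, and it must stop at the right vertex. Suppose that the target lies in a long segment which is entered through a fact placed late in the prompt. The tokens inside the segment cannot see this fact, so they cannot tell that their segment matters. The late fact can see the segment, but it cannot see the question, so it does not know which vertex will be wanted.

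If the last token reaches this fact only in the final layer, the fact must already hold the whole segment. If $R$ layers remain, it can instead hold the top of a search tree of depth $R$.

**Theorem 3.1 (Informal Theorems 6.1 and 6.2).** At low precision, on long prompts with irrelevant facts, performing $k=2^\ell-1$ steps in $\ell+R$ layers for arbitrary orders takes about $k^{1/R}$ symbols per token.

## 4 Symbolic Reasoning Task

A *reasoning pair* $(x,y)$ is an edge from its *tail* $x$ to its *head* $y$. It is written as two consecutive tokens.

**Definition 4.1.** A *$k$-step prompt with $s$ pairs* has $n=2s+1$ tokens from the vocabulary $[2s]$. It lists, in any order, $s$ pairs that form vertex-disjoint directed paths. Its last token is the *reasoning start*, a vertex with at least $k$ successors. The answer is its $k$-th successor.

Pairs outside the path of the start are irrelevant. Such pairs also occur in the truncated reasoning sequences of Tian et al. (2025, Appendix C). They do not affect the propagation rules.

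## 5 Rules of Information Propagation

Our lower bound does not assume that attention works by matching symbols. It uses the following rules, which we derive from the architecture in Appendix A.1. An *exchange* interchanges the tokens at two positions.

**Lemma 5.1.** Consider a Transformer with at most $2\ell$ layers, $p\ge\log\log s$ and $dp\le2^\ell\log s$. Divide the positions into at most $2^{\ell+2}$ *parts*. There is a randomized simulation, defined on all strings of $n$ tokens, with these properties. The first two hold for every random seed.

- **Rule 1 (Summaries).** In each layer, position $i$ receives one *summary* from each part $J$. It is a function of the old states at $i$ and at the positions $j\le i$ of $J$. The new state is a function of the old state and these summaries. States and summaries have at most $B=O(dp)$ bits.
- **Rule 2 (Low sensitivity).** Let $X$ be a random string. Let $\tau_1,\dots,\tau_h$ be exchanges at disjoint pairs of positions, possibly depending on $X$. Suppose that applying any $\tau_j$ preserves both the law of $X$ and this list of exchanges. Then the summary $S$ of any given layer, receiver and part satisfies
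$$\sum_{j=1}^h\Pr[S(X)\ne S(\tau_jX)]\le\sigma,\qquad \sigma=2^{O(\ell(p+\ell))}.$$
- **Rule 3 (Fidelity).** On each prompt, with probability at least $0.99$, the simulation is a run of the Transformer for some choice of rounding directions.

## 6 Main Theorems

**Theorem 6.1.** There are absolute constants $c,C>0$ with the following property. Suppose that

$$
1\le R\le\ell-6,\qquad 2^\ell-1\le k\le\sqrt s,\qquad p\ge\log\log s,\qquad \log s\ge C\ell^3(p+\ell).
$$

Then there is a distribution on $k$-step prompts with $s$ pairs on which every Transformer with $\ell+R$ layers, precision $p$ and accuracy at least $0.9$ satisfies

$$
dp\ \ge\ \frac{c}{R^5}\,2^{\ell/R}\log s.
$$

We sketch the argument here and prove it in Appendix A. The chain first crosses a network of permutations. The order of its pairs ensures that, for about $\ell$ layers, the late tokens cannot tell at which output the chain leaves the network. The chain then traverses a tree of depth $R$ with branching about $2^{\ell/R}$. Moving the reasoning start backwards along the chain selects any leaf as the answer, although $k$ stays fixed. Reaching that leaf takes $R+1$ dependent lookups, and only $R$ layers remain. A round elimination argument shows that saving one lookup costs the stated width.

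**Theorem 6.2.** Let $R\ge1$ and $1\le k<2^\ell\le s$. For every distribution on $k$-step prompts with $s$ pairs, there is a Transformer with $\ell+R$ layers, accuracy at least $0.99$ and

$$
d=O\big(\ell^4\,2^{\ell/R}\log s\big).
$$

Any precision $p\ge C'(\ell+\log\log s)$ suffices, where $C'$ is an absolute constant.

In the construction, each pair stores a sparse random sample of the nearby vertices at each scale. The last token uses the coarse samples to approach the target and the fine samples to reach it. The proof is in Appendix B.

**Corollary 6.3.** Let $L$ be large, $s=2^{L^5}$ and $p=\lceil2C'L\rceil$. Let $S(L,d)$ be the largest $k\le\sqrt s$ such that every distribution on $k$-step prompts admits an $L$-layer Transformer of width $d$, precision $p$ and accuracy $0.9$.

1. If $S(L,d)\ge2^{L-1}-1$, then $dp=\Omega(2^L\log s)$.
2. If $L^9\le d\le2^{L/4}$, then $S(L,d)=2^{L-\Theta(L/\log d)}$.

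*Proof.* Take $\ell=L-R$ throughout. The first claim is Theorem 6.1 with $R=1$.

For $R=\lceil2L/\log d\rceil$, Theorem 6.2 needs width $O(L^4\sqrt d)\le d$. Hence $S(L,d)\ge2^{L-R}-1$.

For $R=\lfloor L/(4\log d)\rfloor$, we have $2^{\ell/R}\ge d^2$. If $S(L,d)\ge2^{L-R}-1$, Theorem 6.1 gives $dp\ge cd^2$, which is false for large $L$. ∎

**Remark 6.4.** Theorem 6.1 also holds for unique hard attention at any precision $p\ge\log s$, provided that $\log s\ge C\ell^3(\ell+\log\log s)$. A summary then records the winning key, value and position of each head within a part. The circuit in Appendix A.1 gives $\sigma=(2^\ell\log s)^{O(\ell)}$, and the rest of the proof applies with $\log\log s$ in place of $p$ in the parameter choices.

## 7 Discussion

In this model, the exponential dependence on $L$ in the construction of Tian et al. cannot be removed, even to attain their lower bound $2^{L-1}-1$. At that number of steps it can be reduced from $3^L$ to $2^L$, up to polynomial factors. In the setting of Corollary 6.3, width polynomial in $L$ loses a factor $2^{\Omega(L/\log L)}$ in the number of steps.

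These are asymptotic statements about representation, so they do not explain the widths observed when training three-layer models. The lower bound leaves two cases open. One is a prompt in which all pairs belong to a single chain. The other is softmax attention with $\Omega(\log s)$ bits of precision, or with a prescribed rounding rule that the network can exploit.

## 8 Related Work

The buffer mechanism and an early form of the propagation rules are due to Wang et al. (2024). Musat (2024) and Fagnou et al. (2024) also derive logarithmic depth bounds from assumptions on how information moves. Sanford et al. (2024) give the constant-width doubling construction for backward pointers, at logarithmic precision, together with a conditional $\Omega(\log k)$ depth lower bound. None of these gives a width lower bound at a depth where the propagation rules already solve the task.

Yehudai et al. (2025) study depth and width for graph problems, with widths measured against the size or degree of the graph. Ravfogel et al. (2026) obtain tradeoffs for multi-hop recall of facts stored in the weights. Chen et al. (2024) prove unconditional lower bounds for multi-layer decoders on a composition task in which the question guides every step. We borrow their communication view of attention and their use of blocks of rapidly decreasing size. Our tree is a version of their task, embedded in an ordinary chain. We need a bound for it in which the branching is only slightly larger than the number of stored symbols.

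Several other tools are known. The simulation of hard attention by constant-depth circuits is due to Hao et al. (2022), and Hahn and Rofin (2024) study the sensitivity of Transformers. Our elimination argument follows the pattern of Miltersen et al. (1998), and its reuse of one message across many samples resembles Viola and Wigderson (2009). Hiding a permutation as a product of random ones goes back to Kilian (1988). The samples in our construction form a skip list (Pugh, 1990).

# Appendix

## A Proof of Theorem 6.1

We may assume that $dp\le2^\ell\log s$, since otherwise the conclusion holds.

### A.1 Proof of Lemma 5.1

Fix a layer, a head, a receiver $i$ and a part $J$ that meets $[i]$. Other parts send empty summaries. Let $Z=\sum_{j\in J\cap[i]}e^{\langle Q_i,K_j\rangle}$, and let $\bar U$ be the softmax average of the values over $J\cap[i]$.

Add independent standard Gumbel variables to the scores. The maximizing position then has the softmax distribution, and the maximum is distributed as $\ln Z$ plus a standard Gumbel variable. Repeat this experiment $M$ times. Estimate $\bar U$ by the mean of the winning values, and $\ln Z$ by the median of the maxima plus $\ln\ln2$. The seed consists of all these Gumbel variables.

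Put $\eta=2^{-2p-5}$. Clip the estimates to their possible ranges and round them to multiples of $\eta$. The results for all heads form the summary. Since $|\ln Z|\le d_h4^p+\ln n$ and $\log s\le2^p$, it has $O(dp)$ bits. The receiver averages the estimates of $\bar U$, weighted by the estimates of $Z$, rounds to the nearest element of $\mathbb F_p$, and applies the Transformer's update. This gives Rule 1.

By Hoeffding's inequality and a union bound, some $M=2^{O(p+\ell)}$ makes all estimates in all layers accurate to $\eta$ with probability $0.99$. Here we use that each layer has fresh randomness. The error of a combined output is then at most

$$\eta+2^p(e^{2\eta}-1)<2^{-p-1}.$$

Its nearest rounding is therefore a permitted rounding of the true output. This gives Rule 3.

For Rule 2, fix the seed, a string and the list of exchanges. Let $z\in\{0,1\}^h$ specify which exchanges are applied. Each initial state depends on at most one bit of $z$. A layer is computed in four stages:

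1. A comparison of two perturbed scores is a function of three states.
2. Each winner's position and state are selected from these comparisons by ANDs and ORs.
3. A summary is a function of the receiver's state and at most $dM$ winners.
4. A new state is a function of the old state and at most $2^{\ell+2}$ summaries.

The functions in stages 1, 3 and 4 have $2^{O(p+\ell)}$ input bits. Write them in disjunctive normal form. Every summary bit then has a circuit in $z$ of depth $D=O(\ell)$ and size $W$, where $\log W=2^{O(p+\ell)}$.

Boppana (1997) proves that a function $f$ with an unbounded fan-in AND/OR/NOT circuit of depth $D$ and size $W$ satisfies $\sum_j\Pr_z[f(z)\ne f(z\oplus e_j)]\le O(\log W)^{D-1}$ for uniform $z$. Summing over the bits of a summary gives the bound $\sigma$. Under the hypothesis of Rule 2, applying a uniform $z$ to $X$ preserves its law. Averaging over $X$ completes the proof. ∎

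### A.2 The hard prompts

Let $\Delta=2^{O(\ell(p+\ell))}$ be an integer large enough that

$$
\Delta\ge4^\ell B,\qquad \varepsilon:=2^{4\ell}\sigma/\Delta\le10^{-\ell-3}.
$$

Put $\mu_t=\Delta^{\ell+1-t}$ for $0\le t\le\ell$, and $m=\mu_\ell=\Delta$. Let $b=\lfloor2^{(\ell-6)/R}\rfloor\ge2$. Let $\Gamma$ be the largest power of $16$ not exceeding $s^{1/(4R)}$. For large $C$,

$$
\log\Gamma\ge\frac{\log s}{5R}\ge\frac C5\,\ell^2(p+\ell).\tag{1}
$$

**The network.** A *column of level $t$* is a list of $\mu_t$ pairs, in any order, forming a matching from one reserved set of labels into the next.

A *$T$-box* is a sequence of columns. It has $\mu_{T-1}$ numbered inputs and $\mu_{T-1}$ numbered outputs, joined by disjoint paths. The resulting permutation $\Pi$ must preserve $[\mu_T]$. We say that the box *realizes* the restriction of $\Pi$ to $[\mu_T]$. Boxes have the following forms.

- A $2$-box has four columns, of levels $1,0,0,1$. Its three inner label sets have size $\mu_0$. Its *center* is the second column.
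- For $T\ge3$, a $T$-box consists of a $(T-1)$-box, a *center* column of level $T-1$, and another $(T-1)$-box. It uses the first $\mu_{T-1}$ inputs and outputs of each smaller box.

Thus a $T$-box has $5\cdot2^{T-2}-1$ columns.

A *network* consists of an $(\ell-2)$-box whose permutation preserves $[\mu_{\ell-1}]$, a center of level $\ell-1$, and an $(\ell-1)$-box. It uses the first $\mu_{\ell-1}$ inputs and outputs of each box. It has $15\cdot2^{\ell-4}-1$ columns and induces a permutation $\Pi$ of $[\mu_{\ell-1}]$.

For a box or network $X$, the *swap* $X^{aa'}$ exchanges the heads of the two central pairs on the paths that end at outputs $a$ and $a'$. This operation is an involution, and it replaces $\Pi$ by $(a\,a')\Pi$.

**The tree.** Define sets of *slots* by $V_0=[m]$ and $V_{t+1}=V_t\times[\Gamma]\times[b]$ for $t<R$. Each slot $v$ has a *pointer* $g(v)\in[\Gamma]$. Write $G_t=(g(v))_{v\in V_t}$.

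For every slot $v$ and $\gamma\in[\Gamma]$, reserve labels $y(v,\gamma,0),\dots,y(v,\gamma,b)$. When $v\in V_R$, identify these $b+1$ labels. The slot $(v,\gamma,j)$ has *entry* $y(v,\gamma,j-1)$ and *exit* $y(v,\gamma,j)$. A slot $v\in V_0$ has network output $v$ as its entry and a fresh label as its exit.

*Block $t$* lists, for the slots $v\in V_t$ in a fixed order, the two pairs

$$
\big(\operatorname{entry}(v),\,y(v,g(v),0)\big),\qquad\big(y(v,g(v),b),\,\operatorname{exit}(v)\big).
$$

The path from the entry to the exit of a slot in $V_0$ has length $2(1+b+\dots+b^R)\le2^{\ell-4}$. Given $v_0\in V_0$ and $q\in[b]^R$, put

$$v_{t+1}=(v_t,g(v_t),q_{t+1}).$$

The path from the entry of $v_0$ reaches $y(v_R,g(v_R),0)$ after $\lambda(q)\le2^{\ell-4}$ steps, where $\lambda(q)$ depends only on $q$.

**The distribution.** Attach a fixed path of length $k$ leading into each network input. Choose a network $A$, all pointers $G$, a slot $v\in V_0$ and $q\in[b]^R$ independently and uniformly. Let $\Pi$ be the permutation of $A$. The prompt $X(v,q)$ lists, in order:

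1. a fixed padding path and the paths leading into the inputs;
2. blocks $R,R-1,\dots,1$;
3. the columns of $A^{1v}$ by increasing level, where $A^{11}=A$;
4. block $0$;
5. the vertex lying $k-(15\cdot2^{\ell-4}-1)-\lambda(q)$ steps before input $\Pi^{-1}(1)$.

The last distance is nonnegative. The chain leaves the network at output $v$, so the answer is $y(v_R,g(v_R),0)$ with $v_0=v$.

Apart from padding, we have used at most $2^{O(\ell^2(p+\ell))}\sqrt s\le s^{3/4}$ pairs and reserved labels. The padding path brings the number of pairs to $s$ within the vocabulary $[2s]$.

Apply Lemma 5.1 with these parts: the fixed paths, each block, the tails of each column, the heads of each column, and the last token. All states below are those of the simulation.

### A.3 The network delays the late tokens

Fix any seed. Assign level $\ell$ to block $0$ and the last token. A change to the string is *invisible at level $t$ through layer $u$* if all tokens of level at least $t$ keep their states in layers $0,\dots,u$.

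There are at most $2^{\ell+2}\mu_t$ such tokens. Each receives at most $2\ell\cdot2^{\ell+2}$ summaries. Rule 2 therefore gives:

> $(*)$ Given at least $\mu_{t-1}/4$ exchanges as in Rule 2, a uniformly chosen one changes some summary received at level at least $t$ with probability at most $\varepsilon$.

**Lemma A.1.** Fix all tokens outside a $2$-box, and let the box be uniform given its permutation $\Pi$. Fix two outputs. On their paths, exchange the heads in column 1, or the heads in column 2, or the tails in column 4. If that column has level $t$, the exchange is invisible at level $t+1$ through layer $1$, except with probability $\varepsilon$.

*Proof.* Let $J$ be the part in which the exchange occurs, and condition on all tokens of level greater than $t$. The only first-layer summaries to these tokens that can change are those from $J$. They now depend only on the contents of $J$.

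The labels of $J$ come from an inner label set that is not used above level $t$. By renaming this set, the contents of $J$ are a uniform list of distinct labels. We may also permute the pairs of the column and then rename this set to restore the contents of $J$. This preserves $\Pi$ and the conditioning. Hence the two exchanged positions form a uniform pair, independent of the contents of $J$.

A uniform pair is a random member of a random maximum matching of $J$. Apply $(*)$ to that matching, with the lower tokens outside $J$ fixed arbitrarily. ∎

**Lemma A.2.** Let $2\le T\le\ell-1$. Fix all tokens outside a $T$-box, and let the box be uniform among those realizing a given permutation. A swap at fixed outputs $a,a'\in[\mu_T]$ is invisible at level $T$ through layer $T$, except with probability $\varepsilon_T:=10^{T-1}\varepsilon$.

*Proof.* We use induction on $T$, and put $\varepsilon_1=\varepsilon$. Call the tokens at the level of the center *senders*, and the tokens of level at least $T$ *receivers*. Let $F(X)$ list all summaries from senders to receivers in layers $1,\dots,T$.

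Tokens before the senders cannot see the swap. For $T\ge3$, induction on the layer thus shows that the swap is invisible whenever $F(X)=F(X^{aa'})$. For $T=2$, we also need the tokens of level $1$ to keep their states through layer $1$. By Lemma A.1, this fails with probability at most $\varepsilon$.

Take distinct outputs $f,f'$ outside $[\mu_T]$. Let $\Phi$ make the paths to $a$ and $f$ trade their middle portions, and likewise the paths to $a'$ and $f'$. It consists of four exchanges. For $T=2$, these exchange heads in column 1 and tails in column 4. For $T\ge3$, they are two swaps in each smaller box.

The map $\Phi$ is an involution that preserves $\Pi$, so it preserves the law of $X$. In $\Phi X$, the paths to $a,a'$ use the central pairs that led to $f,f'$ in $X$. Consequently, the same four exchanges turn $X^{ff'}$ into $(\Phi X)^{aa'}$.

Perform these exchanges one at a time, starting from either $X$ or $X^{ff'}$. We claim that each changes $F$ with probability at most $\varepsilon_{T-1}$. It suffices that senders and receivers keep their states through layer $T-1$.

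- For $T=2$, condition on $\Pi$. After each exchange the box is uniform given its new permutation. The senders precede columns 1 and 4, and Lemma A.1 covers the receivers.
- For $T\ge3$, condition on the center and on the permutations realized by the smaller boxes. These boxes are then independent and uniform, and each exchange is a swap at fixed outputs in $[\mu_{T-1}]$. A swap leaves a box uniform given its new permutation. The induction hypothesis applies after conditioning on the other box.

It follows that

$$
\Pr[F(X)\ne F(X^{aa'})]=\Pr[F(\Phi X)\ne F((\Phi X)^{aa'})]
\le\Pr[F(X)\ne F(X^{ff'})]+8\varepsilon_{T-1}.\tag{2}
$$

Choose at least $\mu_{T-1}/4$ disjoint pairs $\{f,f'\}$ of outputs outside $[\mu_T]$. Their swaps preserve the law of $X$ and the list of exchanged positions. By $(*)$, the last probability in (2) is at most $\varepsilon$ for one of these pairs. The total failure probability is at most $2\varepsilon+8\varepsilon_{T-1}\le\varepsilon_T$. ∎

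**Lemma A.3.** Fix $G,v,q$. With probability at least $0.99$ over $A$, the runs on $X(1,q)$ and $X(v,q)$ satisfy both of the following.

(a) The last token has the same states through layer $\ell-1$.

(b) Block $0$ has the same states through layer $\ell$.

*Proof.* Assume $v\ne1$. We repeat the argument for (2), with senders of level $\ell-1$, receivers of level $\ell$, and $f,f'\notin[m]$.

For (a), condition on the restriction of $\Pi^{-1}$ to $[m]$. This fixes the last token. Both $\Phi$ and the swaps at $f,f'$ preserve the conditional law. By Lemma A.2, each exchange in $\Phi$ is invisible at level $\ell-1$ through layer $\ell-2$, except with probability $\varepsilon_{\ell-1}$. So the argument applies to layers $1,\dots,\ell-1$.

For (b), block $0$ cannot see the last token, so we fix that token arbitrarily and do not condition on $\Pi$. Now let $\Phi$ consist only of the swaps at $1,f$ and at $v,f'$ in the second box. It preserves the uniform law on networks, and its exchanges again turn $X^{ff'}$ into $(\Phi X)^{1v}$. Each is invisible at level $\ell-1$ through layer $\ell-1$, except with probability $\varepsilon_{\ell-1}$. So the argument applies to layers $1,\dots,\ell$.

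Each claim fails with probability at most $\varepsilon+8\varepsilon_{\ell-1}<0.001$. ∎

### A.4 Saving a lookup in the tree requires width

Fix integers $B_0,B_1$. In *game $t$ with rate $r$*, the pointers $G_t,\dots,G_R$ are uniform. A reader receives an independent uniform question $(v_t,q_{t+1},\dots,q_R)$ and must output $g(v_R)$.

The reader also receives *advice* $\alpha$ of at most $r|V_t|$ bits, which is a randomized function of $G_{\ge t}$ alone. In game $0$ it receives a further string $\beta$ of at most $|V_1|$ bits, which is a function of $G_{\ge1}$.

There are $R-t$ rounds. In each round, every block $j\ge t$ has a *memory* of $B_0|V_j|$ bits, determined by the round and $G_{\ge j}$. The block sends at most $B_1$ bits, computed from this memory and from what the reader knew before the round.

**Lemma A.4.** Suppose that $B_0\ge\log\Gamma\ge40R$ and $\Gamma^{1/4}\ge Rb^RB_1$. If game $0$ with rate $1$ can be won with probability $3/4$, then

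$$B_0\ge\frac{b\log\Gamma}{160R^3}.$$

*Proof.* Suppose not, and put

$$
r=1+\frac{20R^2B_0}{b}<1+\frac{\log\Gamma}{8R},\qquad N=\Gamma^{1/4},\qquad\theta=\Gamma^{-1/2}.
$$

Note that $r\le N$. Consider a strategy for game $t$ with rate $r$ and success probability $w_t$.

**Step 1: The advice leaves most pointers uncertain.** Call a value $\gamma$ *heavy* for a slot $v\in V_t$ if $\Pr[g(v)=\gamma\mid\alpha,G_{>t}]>\theta$. There are at most $\sqrt\Gamma$ heavy values. If $g(v)$ is heavy with probability $\delta_v$, then

$$H(g(v)\mid\alpha,G_{>t})\le1+(1-\delta_v/2)\log\Gamma.$$

These entropies sum to at least $|V_t|(\log\Gamma-r)$. Hence the pointer of a uniform slot is heavy with probability at most

$$\delta:=\frac{2(r+1)}{\log\Gamma}\le\frac{0.35}R.$$

Game $R$ has no rounds, so $w_R\le\delta+\theta$.

**Step 2: Removing a round.** For $t<R$, we construct a strategy for game $t+1$. Given $G_{>t}$, draw $I=5R\Gamma/N$ independent *groups*. Each group consists of a value $\alpha$ drawn from its conditional law, and $N$ independent samples of $G_t$ drawn given $(\alpha,G_{>t})$. The new advice contains:

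- the string $\beta$, if there is one;
- for each group, its $\alpha$ and the first-round messages of the blocks $j>t$ for every question;
- for each sample, $G_t$ and the memories of block $t$ in all rounds.

The first-round messages of the blocks $j>t$ depend only on the question, $\alpha$ and $G_{>t}$. They are therefore common to a group, and take at most $|V_t|b^RRB_1\le N|V_t|$ bits. The new advice has length at most

$$
|V_{t+1}|+5R\Gamma|V_t|\,(2+\log\Gamma+RB_0)\le r|V_{t+1}|.
$$

A new question has the form $((v,\gamma,q_{t+1}),q_{t+2},\dots,q_R)$. The reader selects the first sample with $g(v)=\gamma$, and gives up if there is none. It runs the old strategy on $(v,q_{t+1},\dots,q_R)$ with that sample and its group's $\alpha$. The advice supplies the whole first round and every message of block $t$. So $R-t-1$ rounds suffice.

**Step 3: The loss.** Fix $G_{>t}$, $v$ and $\gamma$. Let $P$ be the conditional law of $(\alpha,G_t)$, and put $\pi_\alpha=P(g(v)=\gamma\mid\alpha)$. A group contains a suitable sample with some probability $h\le N/\Gamma$. An outcome $(\alpha,G_t)$ with $g(v)=\gamma$ and $\pi_\alpha\le\theta$ is selected with probability

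$$
P(\alpha,G_t)\sum_{i=0}^{I-1}(1-h)^i\sum_{j=0}^{N-1}(1-\pi_\alpha)^j
\ \ge\ \Gamma\,P(\alpha,G_t)\,(1-e^{-5R})(1-N\theta).
$$

Sum over those outcomes on which the old strategy wins, and average over $G_{>t}$ and the new question. The factor $\Gamma$ cancels the probability of $\gamma$. We obtain

$$w_{t+1}\ge w_t-\delta-e^{-5R}-\Gamma^{-1/4}.$$

After $R$ eliminations,

$$w_0\le(R+1)\Big(\frac{0.35}R+e^{-5R}+2^{-10R}\Big)<\frac34,$$

which is a contradiction. ∎

### A.5 Completing the proof

By Rule 3 and Lemma A.3, we can fix the seed and $A$ so that, with probability at least $3/4$ over $(G,v,q)$, the simulation answers correctly and both (a) and (b) hold. We give a strategy for game $0$ that wins in this event. It uses

$$B_0=8RB,\qquad B_1=8RBm.$$

**Advice.** For every $q$, the advice $\alpha$ records the state of the last token of $X(1,q)$ after layer $\ell-1$, and its summaries in layer $\ell$. This takes at most $b^R(2^{\ell+2}+1)B\le m$ bits, so the rate is $1$.

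For every $v$, the string $\beta$ records the states of all tokens of $A^{1v}$ in all layers. The network precedes block $0$ and the last token, so $\beta$ is a function of $G_{\ge1}$. Its length is $2^{O(\ell^2(p+\ell))}$, which is at most $\Gamma$ by (1).

The reader can now compute any summary from the network or the fixed paths, provided that it knows the receiver's state.

**Layer $\ell$.** By (a) and (b), the last token of $X(v,q)$ has the recorded state after layer $\ell-1$. It also receives the recorded summaries from all parts outside the network. The reader recomputes the summaries from the network. It thus obtains the state of the last token after layer $\ell$, without using a round.

**Layer $\ell+1$.** In round $i$, the memory of a block $j\ge1$ consists of its states after layer $\ell+i-1$. These depend only on $G_{\ge j}$ and take $4B|V_j|$ bits. In round $1$, each such block sends its summary for the last token.

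The memory of block $0$ consists of its states after layer $\ell$ in $X(1,q)$, together with the summaries that it receives there from blocks $1,\dots,R$ in layer $\ell+1$. This depends only on $G$ and takes at most $4m(R+1)B\le B_0m$ bits. Block $0$ sends all of it in round $1$.

By (b), these states and summaries are also correct for $X(v,q)$. The reader computes all remaining summaries itself. It obtains the states of block $0$ and the last token after layer $\ell+1$.

**Remaining layers.** In each later round, the blocks $j\ge1$ send their summaries for these last $4m+1$ tokens, and the reader advances them by one layer. After $R$ rounds it has the output of layer $\ell+R$, which determines $g(v_R)$.

It remains to check the hypotheses of Lemma A.4. The output takes at most $2^B$ values and usually determines the uniform value $g(v_R)$. Hence $B\ge\log\Gamma-1$, and $B_0\ge\log\Gamma$. The other hypotheses follow from (1). The lemma gives

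$$8RB\ge\frac{b\log\Gamma}{160R^3}.$$

Since $B=O(dp)$, $b\ge2^{\ell/R}/128$ and $\log\Gamma\ge(\log s)/(5R)$, Theorem 6.1 follows. ∎

## B Construction of the Transformer: Proof of Theorem 6.2

We construct a random Transformer that is correct on each fixed prompt with probability at least $0.99$. Averaging then gives a deterministic Transformer for any distribution. The notation here is independent of Appendix A.

### B.1 Embedding

For $0\le t\le\ell$, put

$$
b=\lceil8\ell\,2^{\ell/R}\rceil,\qquad\gamma_t=\lfloor2^t/b\rfloor,\qquad\rho_0=1,\qquad\rho_{t+1}=2\rho_t-\gamma_t.
$$

Induction gives

$$0\le2^t-\rho_t\le t2^{t-1}/b\le2^t/16.\tag{3}$$

Assign to each label, independently, a uniform number $u\in[0,1]$ and a uniform *bucket* in $[b]$. A label is a *$t$-landmark* if $u\le C_1\ell/(\gamma_t+1)$. For $C_1\ge1$, all labels are $0$-landmarks. Every $(t+1)$-landmark is a $t$-landmark.

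Consider the vertices within $2^{\ell+3}$ steps of the start. For suitable constants $C_1,C_2$, the following hold on this stretch for all $t\le\ell$, with probability at least $0.99$:

- every $\gamma_t+1$ consecutive vertices include a $t$-landmark;
- every $2^{t+1}$ consecutive vertices include at most $C_2\ell$ $t$-landmarks from each bucket.

Indeed, the first condition fails on a given interval with probability at most $e^{-C_1\ell}$. The count in the second has mean at most $2C_1\ell$, so Chernoff's bound applies. There are only $2^{O(\ell)}$ conditions. Assume from now on that they hold.

### B.2 Construction of parameters

A pair $e$ *sees* a vertex $v$ of its path if $e$ comes latest in the prompt among the pairs from $e$ to $v$, including $e$. The number of these pairs is the *distance* of $v$ from $e$. Thus $e$ sees its own tail and head at distance $1$.

The table $\mathcal T_t(e)$ lists the $t$-landmarks that $e$ sees within distance $\rho_t$. It records their distances and whether they lie behind or ahead of $e$. The second token of $e$ stores these tables for $t<\ell$. Each table has $C_2\ell$ places per bucket and takes $O(\ell b\log s)$ bits.

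A *forward lookup* of $v$ at scale $t$ considers the earlier pairs whose table $\mathcal T_t$ lists $v$ as lying behind them. It returns the table of the one farthest from $v$, if there is one. A backward lookup is symmetric.

**Lemma B.1.** Suppose that the tables at scale $t$ are correct, and that $v$ is a $t$-landmark. A forward lookup finds exactly those $t$-landmarks at most $\rho_t$ steps ahead of $v$ that are joined to $v$ by pairs preceding the reader. It also determines their distances from $v$. The symmetric statement holds for backward lookups.

*Proof.* Among the first $\rho_t$ pairs after $v$ on the path, take the longest initial segment that precedes the reader in the prompt. The candidates in the lookup are the pairs of this segment that come later than all pairs between them and $v$. The farthest candidate is the latest pair of the whole segment. It sees every vertex of the segment within distance $\rho_t$. It cannot see across a pair that does not precede the reader. ∎

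To implement lookups, use one head for each scale, direction and place in a bucket. Let $\phi(v)\in\{\pm1\}^w$ be the binary code of $v$, where $w=\lceil\log 2s\rceil$. Queries and keys have $w+1$ coordinates for each bucket.

The query has $(\phi(v),1)$ in the bucket of $v$, and zeros elsewhere. In each bucket, the key has

$$\big(2^\ell\phi(v'),\ \delta-2^\ell w\big)$$

if the relevant place holds a vertex $v'$ on the required side at distance $\delta$. Otherwise it has $(0,-1)$. The value is the table, written with zeros and ones. As an exception, the first token of the prompt has key zero and the empty table as its value.

A match scores its distance $\delta\ge1$, the first token scores $0$, and all other tokens score at most $-1$. Different matches have different distances. Multiply the queries by $\lceil\ln4n\rceil$. The unique winner then has weight at least $4/5$, so thresholding at $1/2$ recovers its table under every rounding. The position-wise map selects the farthest match among the heads.

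There are $O(\ell^2)$ heads, each of dimension $O(\ell b\log s)$. Hence $d=O(\ell^42^{\ell/R}\log s)$. All queries, keys and values are integers of magnitude $O(2^\ell\log^2s)$, so the stated precision suffices.

### B.3 Information propagation

**Building the tables.** In layer $1$, the second token of each pair copies the first by matching binary position codes. This gives $\mathcal T_0$.

In layer $t+2$, for $t\le\ell-2$, a pair $e$ performs a forward lookup of the farthest vertex ahead of it in $\mathcal T_t(e)$, if there is one. If $e$ sees nothing ahead beyond distance $\rho_t$, its table already contains all the landmarks needed on that side. Otherwise the chosen vertex is at distance at least $\rho_t-\gamma_t$. By Lemma B.1, the lookup then supplies all remaining $t$-landmarks that $e$ sees ahead within distance $2\rho_t-\gamma_t=\rho_{t+1}$. The pair does the same backwards and keeps the entries of $\mathcal T_{t+1}(e)$.

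Far from the start a bucket may overflow, and we then drop entries. Missing entries never create false ones, so a lookup of $v$ at scale $t$ can only return the table of a pair within distance $2^t$ of $v$. Summing over scales, all tables that influence the answer lie in the stretch considered in B.1. They are therefore correct.

**Moving the last token.** The last token holds a current vertex and the number $D$ of steps still to take. Initially these are the start and $k$.

In each layer after the first, if $D>0$, it chooses the least available scale $t$ with $\rho_t\ge D$. If there is none, it chooses the largest available scale. It performs a forward lookup at that scale and makes one of two moves.

- **Long move, if $\rho_t<D$.** Go to the farthest $(t+1)$-landmark within $\rho_t$ steps. This advances at least $\rho_t-\gamma_{t+1}$ steps.
- **Short move, if $\rho_t\ge D$.** Go to the farthest $t$-landmark that is not past the target, which may be the current vertex. At most $\gamma_t$ steps remain. By (3) and the minimality of $t$, we have $\gamma_t\le4D/b$.

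After a long move the next scale is at most $t+1$. After a short move it is at most $t$, and all later moves are short. Hence the current vertex is always a landmark at the scale in use. Every pair precedes the last token, so Lemma B.1 justifies both moves.

By the end of layer $\ell+1$, there has been time for $\ell$ moves. If one was short, then $D\le2^\ell/b$. If all were long, then $k\le\sum_{t<\ell}2^t$ and (3) give

$$
D\le\sum_{t<\ell}\big(2^t-\rho_t+\gamma_{t+1}\big)\le\frac{2\ell\,2^\ell}{b}.
$$

In either case $D\le2\ell\,2^\ell/b\le\rho_{\ell-1}$, so all moves in the remaining $R-1$ layers are short. At the end,

$$
D\le\frac{2\ell\,2^\ell}{b}\Big(\frac4b\Big)^{R-1}<1.
$$

Thus $D=0$, and the current vertex is the answer. ∎
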